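# The Independence Property of Scatter Matrices without Symmetrization or without Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent component analysis (ICA) by two scatter matrices needs scatter matrices that are diagonal when the components are independent. The standard robust ones are computed from pairs of observations and by iteration. We study what remains if either device is given up. First, consider matrix functionals that are defined by finitely many estimating equations in single observations and are regular at the normal distribution. We characterize the influence functions, at the normal, that are compatible with the independence property under orthogonal mixing. Apart from a multiple of the identity, they are exactly those of finite sums of cumulant matrices with Gaussian and exponential weights. For a scatter matrix, the weight in the influence function must be an exponential polynomial in the squared Mahalanobis distance. Second, no procedure that evaluates finitely many U-functionals with bounded kernels, of any orders and chosen adaptively, gives a scatter matrix with the independence property. Nor is such a procedure Fisher consistent for the unmixing matrix on any open set of mixing matrices. Kernels growing like an arbitrarily small power of each observation do give a scatter matrix with the property.

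**Keywords:** Estimating Equation, Exponential Polynomial, Independence Property, Independent Component Analysis, Influence Function, Robustness, U-Statistic.

## 1 Introduction

Let $x_1,x_2,\dots$ be independent copies of a $p$-variate random vector $x$, where $p\ge2$. In the *independent component model*
$$x=Az+b,$$
the *mixing matrix* $A$ is nonsingular, and the components of $z$ are independent with unknown distributions. A *scatter matrix* is a positive definite functional with $S(Ax+b)=AS(x)A'$. It has the *independence property* if $S(z)$ is diagonal whenever $z$ has independent components.

Oja, Sirkiä and Eriksson (2006) showed that two such matrices recover the components, provided that $S_1^{-1}S_2$ has distinct eigenvalues. They also showed that every scatter matrix acquires the property by *symmetrization*, that is, by being applied to $d=x_1-x_2$. A typical robust example is the matrix of Dümbgen (1998), defined up to scale by
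$$S=p\,\mathrm E\left[\frac{dd'}{d'S^{-1}d}\right].$$
It needs no moments, but it uses pairs of observations and is found by iteration. The covariance matrix needs neither pairs nor iteration, but it is not robust.

This leaves two questions. The first is which scatter matrices have the property without symmetrization. Oja et al. suggested looking among quasi-likelihood estimates, while Nordhausen and Tyler (2015) conjectured that in general only symmetrized scatter matrices have it. The second is whether the explicit formula of Oja et al., which starts from the covariance matrix, has a counterpart that needs no moments.

Theorem 1 answers the first question at the level of the influence function at the normal distribution, for all finite systems of estimating equations that are regular there. No equivariance is assumed. Three devices from the ICA literature, namely cumulants, exponential tilting and Gaussian damping, turn out to generate all the possibilities.

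Theorem 2 answers the second question in the negative, for procedures built from finitely many expectations. We allow kernels in any number of observations, chosen adaptively, and arbitrary calculations between the steps. If the kernels are bounded, such a procedure cannot be exact for even one row of the unmixing matrix. Theorem 3 shows that, for distributions with a density, a moment of any positive order is enough for an explicit scatter matrix with the independence property.

Section 2 treats estimating equations. Section 3 treats explicit procedures and ends with a discussion of related work. Two examples are given in Section 4. Throughout, $U$ denotes an orthogonal matrix, $\nabla^2$ a Hessian matrix and $\partial_u$ the derivative in direction $u$. A prime denotes transposition, without conjugation for complex vectors. A *trigonometric polynomial* is a finite linear combination of functions $e^{it'x}$ with real $t$.

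## 2 Scatter Matrices without Symmetrization

### 2.1 Definitions

In this section $\mathrm E$ without a subscript refers to $x\sim N_p(0,I)$, with density $\phi$. If $g$ is a real trigonometric polynomial with $\mathrm Eg=0$ and $1+g>0$, we write $F_g$ for the distribution with density $(1+g)\phi$.

**Definition 1** *A functional $S$ whose values are real symmetric matrices has the orthogonal independence property if $U'S(Uz)U$ is diagonal for all $U$ and all $z$ with independent components for which $S(Uz)$ is defined.*

Every scatter matrix with the independence property satisfies this condition. So do the cumulant matrices of JADE (Cardoso and Souloumiac, 1993), which are not equivariant.

**Definition 2** *The functional $S$ is a regular Z-functional if there are an integer $q$, a point $\theta_0\in\mathbb R^q$, a function $\psi(x,\theta)\in\mathbb R^q$ and a continuously differentiable map $G$ with the following properties, where $\psi_0=\psi(\cdot,\theta_0)$.*

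*(i) $\mathrm E\psi_0=0$, and $\mathrm E[\|\psi_0(x)\|e^{c\|x\|}]<\infty$ for all $c$.*

*(ii) For each trigonometric polynomial $g$, the map $\theta\mapsto \mathrm E[g(x)\psi(x,\theta)]$ is continuously differentiable near $\theta_0$. For $g=1$, its derivative $J$ at $\theta_0$ is nonsingular.*

*(iii) For all small $g$ in any fixed finite-dimensional space of real, centered trigonometric polynomials, $S(F_g)=G(\theta_g)$, where $\theta_g$ is the root near $\theta_0$ of $\mathrm E_{F_g}\psi(x,\theta)=0$.*

*Its influence function is $H(x)=-dG(\theta_0)J^{-1}\psi_0(x)$.*

The integrability in (i) holds if $\psi_0$ has finite variance. The function $\psi$ need not be continuous, and $\theta$ may contain any finite number of auxiliary locations, scatters, scales and cut-off radii. Systems of this form are used for M-, S-, MM-, $\tau$- and minimum covariance determinant (MCD) functionals, and for their reweighted and multistep versions.

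The estimating equation gives $0=\mathrm E[g\psi_0]+(J+o(1))(\theta_g-\theta_0)$. Hence, as $g\to0$ in a finite-dimensional space,
$$S(F_g)=S(F_0)+\mathrm E[gH]+o\big(\|\mathrm E[g\psi_0]\|\big).\tag{1}$$
What matters below is that the remainder is controlled by only $q$ linear functionals of $g$.

### 2.2 Weighted Cumulant Matrices

For $b\in\mathbb C^p$ and complex $\lambda$ with $\operatorname{Re}\lambda>-1/2$, put
$$K_F(\lambda,b)=\log \mathrm E_F\exp(-\lambda x'x+b'x).$$
At $F_0$ the expectation is finite and nonzero. A *weighted cumulant matrix* is a functional
$$F\mapsto\operatorname{Re}\left\{P(\partial/\partial b)\,\nabla_b^2K_F(\lambda,b)\right\},$$
where $\lambda$, $b$ and the complex polynomial $P$ are fixed.

The choice $\lambda=0$, $b=0$ gives the covariance matrix and the matrices of JADE. Tilting, with $\lambda=0$ and $b\ne0$, was used by Yeredor (2000) and Goyal et al. (2014). Gaussian damping, with $\lambda>0$, was used by Welling (2005) and Anderson et al. (2015).

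If $x=Uz$ and $z$ has independent components, then $K_F$ is a sum of functions of the individual coordinates of $U'b$. Weighted cumulant matrices therefore have the orthogonal independence property. They are smooth functions of finitely many expectations, so they and their finite sums are regular Z-functionals.

### 2.3 Two Lemmas on Exponential Polynomials

An *exponential polynomial* in one variable is a finite sum $\sum_jP_j(s)e^{\mu_js}$, with complex polynomials $P_j$ and complex $\mu_j$. Its *order* is the dimension of the span of the function and its derivatives. By the Wronskian criterion, a holomorphic function $f$ on a disc is an exponential polynomial of order at most $N$ if and only if
$$\det\big[f^{(j+k)}\big]_{j,k=0}^N\equiv0.\tag{2}$$
We also use a classical independence fact. If $P_j,Q_j$ are polynomials, the differences $Q_j-Q_k$ are nonconstant for $j\ne k$, and $\sum_jP_je^{Q_j}\equiv0$, then all $P_j$ vanish.

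Results like the next one go back to Ronkin (1978). We prove the version that we need.

**Lemma 1** *Let $a$ be holomorphic on a polydisc. Suppose that it is an exponential polynomial of order at most $N$ in each variable when the others are fixed. Then $a$ is a finite sum $\sum_jP_je^{Q_j}$ with polynomials $P_j,Q_j$.*

**Proof** We use induction on the number of variables, the case of one variable being trivial. Assume $a\not\equiv0$, and write the variables as $(s,y)$ with $s$ scalar. Near a point $y$ where the order in $s$ is maximal, Cramer's rule gives a monic annihilating polynomial in $\partial/\partial s$ with coefficients holomorphic in $y$. On a smaller polydisc its distinct roots $\mu_j(y)$ are holomorphic and have constant multiplicities. There
$$a(s,y)=\sum_jc_j(s,y)e^{s\mu_j(y)},$$
where the $c_j$ are polynomials in $s$ with holomorphic coefficients. This formula extends $a$ to all complex $s$, and the identities (2) persist. After renumbering and shrinking again, there is a complex $\omega$ with $\operatorname{Re}\omega\mu_1>\operatorname{Re}\omega\mu_2>\cdots$ throughout the polydisc.

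Expand the determinant (2) for the variable $y_l$. The exponential $e^{(N+1)s\mu_1}$ occurs only in the determinant of the first term $c_1e^{s\mu_1}$, so that determinant vanishes. Subtract the first term and repeat with $2N$ in place of $N$. It follows that each term $ce^{s\mu}$ is an exponential polynomial of bounded order in each $y_l$.

Take $y$ at which the leading coefficient of $c$ is nonzero, and put $y^*=y+\zeta e_l/\sqrt s$. The functions
$$\zeta\mapsto\frac{c(s,y^*)}{c(s,y)}\exp\left\{s\mu(y^*)-s\mu(y)-\sqrt s\,\zeta\,\partial_l\mu(y)\right\}$$
have bounded order. As $s\to+\infty$, they converge locally uniformly to $\exp\{\zeta^2\partial_l^2\mu(y)/2\}$. Condition (2) passes to the limit, so $\partial_l^2\mu=0$.

Thus $\mu$ is a polynomial, affine in each variable. Consequently $c(s,\cdot)$ has bounded order in each $y_l$. So do the coefficients of $c$, which are linear combinations of finitely many functions $c(s,\cdot)$. The induction hypothesis applies to them, and the resulting formula extends to the whole polydisc. *Q.E.D.*

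The second lemma is a finite-rank analogue of the theorem of Kac (1939) on distributions that factor in every orthogonal coordinate system.

**Lemma 2** *Let $a$ be entire on $\mathbb C^p$. Suppose that, for all real orthonormal $u,v$, every matrix $[a(r_ju+s_kv)]_{j,k}$ with real $r_j,s_k$ has rank at most $N$. Then $a$ is a finite sum*
$$a(t)=\sum_jP_j(t)\exp(-\kappa_jt't/2+b_j't),\tag{3}$$
*with polynomials $P_j$, $\kappa_j\in\mathbb C$ and $b_j\in\mathbb C^p$.*

**Proof** Taking divided differences and letting the points coalesce gives
$$\det\big[\partial_u^j\partial_v^ka(t)\big]_{j,k=0}^N=0\qquad\text{for }t\in\operatorname{span}(u,v).\tag{4}$$
A holomorphic function on the complex orthogonal group that vanishes on the real one vanishes identically. The determinant is also homogeneous in $u$ and in $v$. Hence (4) holds, on the complex span, for all complex $u,v$ with $u'v=0$, $u'u\ne0$ and $v'v\ne0$.

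Call $n\ne0$ a *null vector* if $n'n=0$. Given such an $n$ and a point $t$ with $t'n\ne0$, put
$$m=t-\frac{t't}{2t'n}\,n,\qquad u=n+\varepsilon m,\qquad v=n-\varepsilon m.$$
Then $m'm=0$, $u'v=0$ and $u'u=-v'v=2\varepsilon t'n$. For $\varepsilon\ne0$, the point $t$ lies in the span of $u$ and $v$. Letting $\varepsilon\to0$ in (4) gives
$$\det\big[\partial_n^{j+k}a(t)\big]_{j,k=0}^N=0.$$
By continuity this holds for all $t$. Thus $a$ is an exponential polynomial of order at most $N$ on every line with a null direction.

Null vectors span $\mathbb C^p$. Lemma 1, in a basis of null vectors, gives $a=\sum_jP_je^{Q_j}$. We may take $P_j\ne0$ and the $Q_j$ distinct, with $Q_j(0)=0$.

Fix a null vector $n$, and group the terms that share the same polynomial $\partial_nQ_j$. By the independence fact, no group sums to zero. On a line $t+sn$, each group has the form $R(s)e^{\rho(s)}$ with polynomials $R$ and $\rho$. For a dense set of $t$, all these $R$ are nonzero and the derivatives of the different $\rho$ are distinct. The independence fact then forces each $\rho$ to be affine. Hence $\partial_n^2Q_j=0$ for all $j$.

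Taking $n=e_k\pm ie_l$ shows that $\nabla^2Q_j=-\kappa_j(t)I$. For $l\ne k$ we have $\partial_k\kappa_j=-\partial_l(\partial_k\partial_lQ_j)=0$, so $\kappa_j$ is constant. *Q.E.D.*

### 2.4 Which Influence Functions Are Possible?

**Theorem 1** *For a function $H$ with values in the real symmetric matrices, the following statements are equivalent. Functions that agree almost everywhere are identified, and $\beta$ denotes a real function satisfying condition (i).*

*(a) $H$ is the influence function of a regular Z-functional with the orthogonal independence property.*

*(b) $H=\phi^{-1}\nabla^2(w\phi)+\beta I$, where $w$ is a real-valued finite sum*
$$w(x)=\sum_jP_j(x)\exp(-\lambda_jx'x+b_j'x),\qquad \operatorname{Re}\lambda_j>-1/2,\tag{5}$$
*with complex polynomials $P_j$ and complex $\lambda_j,b_j$.*

*(c) $H$ is the influence function of a finite sum of weighted cumulant matrices plus $\mathrm E_F[\beta(x)]I$.*

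**Proof** Section 2.2 shows that (c) implies (a).

Assume (b). The influence function of $K_F(\lambda,b)$ is $\nu/\phi-1$, where $\nu$ is the normal density with the complex mean $b/(1+2\lambda)$ and covariance $I/(1+2\lambda)$. On $\nu$, the operator $\partial/\partial b$ acts as $-(1+2\lambda)^{-1}\partial/\partial x$. The $x$-derivatives of $\nu$ span all its polynomial multiples. Hence $\operatorname{Re}\{\phi^{-1}\nabla^2(P\nu)\}$ is the influence function of a weighted cumulant matrix for every polynomial $P$. Summing over the terms of (5) gives (c).

Now assume (a), and let $\hat H(t)=\mathrm E[H(x)e^{it'x}]$. This function is entire by (i).

Take $g=\varepsilon f(u'x)$, where $u$ is a unit vector and $f$ is a real, centered trigonometric polynomial in one variable. Under $F_g$, the coordinates in any orthonormal basis containing $u$ are independent. By (1), $\mathrm E[f(u'x)H]$ is diagonal in every such basis. Since $\mathrm EH=0$, the same is true of $\hat H(su)$ for real $s$. Therefore
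$$\hat H(t)=a(t)\,tt'+c(t)I\tag{6}$$
for real $t\ne0$, with continuous scalar functions $a$ and $c$. The entry $\hat H_{12}$ vanishes when $t_1=0$ or $t_2=0$. Thus $a=\hat H_{12}/(t_1t_2)$ extends to an entire function.

Next let $u,v$ be orthonormal. Let $f_1(u'x)$ and $f_2(v'x)$ be real trigonometric polynomials with
$$\mathrm Ef_1=\mathrm Ef_2=0,\qquad \mathrm E[f_1\psi_0]=\mathrm E[f_2\psi_0]=0,\tag{7}$$
and take $1+g=(1+\varepsilon f_1)(1+\varepsilon f_2)$. The coordinates in an orthonormal basis containing $u$ and $v$ are again independent. Moreover $\mathrm E[g\psi_0]=\varepsilon^2\mathrm E[f_1f_2\psi_0]$, and $H$ is linear in $\psi_0$. Hence (1) gives
$$0=u'S(F_g)v=\varepsilon^2\,\mathrm E[f_1f_2\,u'Hv]+o(\varepsilon^2).$$

Conditions (7) define two subspaces of codimension at most $q+1$, and the bilinear form $(f_1,f_2)\mapsto\mathrm E[f_1f_2\,u'Hv]$ vanishes on their product. Its rank is therefore at most $2q+2$. By (6), its value at $(e^{iru'x},e^{isv'x})$ is $rs\,a(ru+sv)$. Lemma 2 applies, and $a$ has the form (3), with distinct exponents and nonzero $P_j$.

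We claim that all $\operatorname{Re}\kappa_j$ are positive. Choose a real unit vector $\omega$ with $\omega_1\omega_2\ne0$ such that the pairs $(\kappa_j,b_j'\omega)$ are distinct and no polynomial $s\mapsto P_j(s\omega)$ is zero. By the Riemann–Lebesgue lemma, $s^2a(s\omega)\to0$ as $s\to\pm\infty$.

Suppose that some $\operatorname{Re}\kappa_j\le0$. Then, in one of the two directions, the corresponding term does not tend to zero. Division by the largest amplitude among the terms leaves
$$\sum_l\gamma_le^{i(\sigma_ls^2+\tau_ls)}+o(1),$$
with $\gamma_l\ne0$ and distinct real pairs $(\sigma_l,\tau_l)$. This expression must tend to zero. But its squared modulus has Cesàro mean $\sum_l|\gamma_l|^2>0$, a contradiction.

Each term of (3) is therefore the Fourier transform of a polynomial times a Gaussian function. Thus $-a$ is the Fourier transform of $w\phi$, with $w$ of the form (5). The function $w$ is real because $a(-t)=\overline{a(t)}$ for real $t$. Inverting the trace-free part of (6) gives (b). *Q.E.D.*

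**Corollary 1** *Suppose that a scatter matrix is a regular Z-functional and has the independence property. Then its influence function is $\alpha(\|x\|^2)xx'+\beta(x)I$, where*
$$\alpha(r)=\sum_jP_j(r)e^{-\lambda_jr},\qquad\operatorname{Re}\lambda_j>-1/2.\tag{8}$$
*If the influence function is bounded, $\alpha$ decays exponentially. Conversely, every real $\alpha$ of the form (8) with $\mathrm E[\alpha(\|x\|^2)(e_1'x)^2(e_2'x)^2]=1$ arises from such a scatter matrix, defined where the required expectations exist and its denominators are nonzero.*

**Proof** Equivariance gives $\hat H(Ut)=U\hat H(t)U'$. Hence $a$ and $w$ are orthogonally invariant. The finite set of exponents in (5) is then invariant too. This forces $b_j=0$ and makes each $P_j$ a polynomial in $\|x\|^2$. Two differentiations give (8). If $H$ is bounded, then $\alpha(r)\to0$ as $r\to\infty$, and the Cesàro argument above gives $\operatorname{Re}\lambda_j>0$ for all the terms present.

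For the converse, let $C=\operatorname{cov}_F(x)$, let $F^*$ be the law of $y=C^{-1/2}(x-\mathrm E_Fx)$, and put
$$M(F)=\operatorname{Re}\sum_jP_j(-\partial/\partial\lambda)\Big\{\mathrm E_{F^*}[e^{-\lambda y'y}]\;\nabla_b^2K_{F^*}(\lambda,0)\Big\}\Big|_{\lambda=\lambda_j},$$
$$S(F)=C^{1/2}\exp\{M(F)-M(F_0)\}\,C^{1/2}.$$
The matrix $M(F_0)$ is a multiple of $I$. Thus $S$ is positive definite, affine equivariant and diagonal under independence. Its estimating equations are triangular, so it is regular.

Without standardization, $M$ would have influence function $\alpha(\|x\|^2)xx'$ up to a multiple of $I$. Centering has no first-order effect, by symmetry. A change $\Delta$ in $C$ changes an off-diagonal entry $M_{kl}$ by $-\Delta_{kl}$ to first order, by the normalization of $\alpha$. This cancels the contribution $\Delta_{kl}$ of the two outer factors. *Q.E.D.*

**Remark 1** *The necessity proof uses only smooth distributions that are arbitrarily close to the normal and have at most two non-normal components. Since equivariance is not needed, Theorem 1 also covers regular tensor-valued Z-functionals that are diagonal in the source coordinates. It applies to each of their matrix slices.*

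## 3 Independent Component Analysis without Iteration

### 3.1 Problem

We now allow symmetrization of any order, but no implicit equations. A *kernel of order $m$* is a measurable real function $h$ of $m$ observations, which we arrange as the columns of a $p\times m$ matrix. It is *slowly growing* if, for every $\eta>0$,
$$|h(x_1,\dots,x_m)|\le C_\eta\prod_{i=1}^m(1+\|x_i\|)^\eta.\tag{9}$$
This includes every kernel whose expectation exists for all distributions. Indeed, such a kernel is bounded, since an unbounded one is not integrable under a suitable discrete distribution.

**Definition 3** *An explicit procedure works in steps. At each step it either stops and returns a value, or chooses a kernel $h$ and receives the exact number $\mathrm Eh(x_1,\dots,x_m)$. The decision to stop, the kernel, its order and the returned value may be arbitrary functions of the numbers received so far.*

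Matrix inversions and eigenvalue decompositions are thus free, and no continuity or equivariance is required. The number of steps may depend on the distribution. The estimates in the examples of Oja et al. (2006) are sample versions of explicit procedures, and so are FOBI (Cardoso, 1989) and JADE. All of them begin with quadratic kernels.

### 3.2 Relations between Expectations

Let $\mathcal B$ be the real Banach space of entire functions $f$ that are real on $\mathbb R$ and satisfy
$$\|f\|=\sup_{u,v\in\mathbb R}|f(u+iv)|\,e^{u^2/2-v^2}<\infty.$$
It contains the products of the standard normal density with real trigonometric polynomials. For a slowly growing kernel $h$ of order $m$ and a $p\times m$ array $\mathbf f=(f_{li})$ of elements of $\mathcal B$, put
$$\langle h;A,\mathbf f\rangle=\int h(AZ)\prod_{l,i}f_{li}(z_{li})\,dZ.$$
If every column of $\mathbf f$ lists the densities of independent components $z_1,\dots,z_p$, this is the expectation of $h$ for $x=Az$.

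This multilinear form in $\mathbf f$ is bounded and depends real analytically on $A$. To see this, substitute $X=AZ$. For complex $A$ near a real nonsingular matrix, the new integrand is holomorphic in $A$ and bounded by $Ce^{-c\|X\|^2}\prod\|f_{li}\|$. Cauchy's estimates then give analyticity in the operator norm.

We write $\pi$ for an operation that permutes the entries within each row of an array, using a permutation $\pi_l$ in row $l$.

**Lemma 3** *Let $h_1,\dots,h_M$ be slowly growing kernels of order $m$, and let $\pi^1,\dots,\pi^M$ be such operations. Then the space*
$$\mathcal R(A)=\Big\{c\in\mathbb R^M:\ \sum_\nu c_\nu\langle h_\nu;A,\pi^\nu\mathbf f\rangle=0\text{ for all }\mathbf f\Big\}$$
*is locally constant on a dense open set of nonsingular matrices.*

**Proof** By the uniqueness of Fourier transforms, $c\in\mathcal R(A)$ if and only if
$$\sum_\nu c_\nu h_\nu(A\,\pi^\nu Z)=0\quad\text{for almost all }Z.\tag{10}$$
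In particular, $\mathcal R(AD)=\mathcal R(A)$ for nonsingular diagonal $D$.

The equations defining $\mathcal R(A)$ are analytic in $A$. On each of the two components of the set of nonsingular matrices, their rank is therefore maximal on a dense open set. Let $\mathcal O$ be the union of these two sets. The orthogonal projection $\Pi(A)$ onto $\mathcal R(A)$ is analytic on $\mathcal O$. Fix $A\in\mathcal O$ and write $E_{kl}=e_ke_l'$. We show that $\mathcal R(A(I+sE_{12}))$ is constant for small $s$.

*Step 1: the dependence on $s$ is rational.* Put $N_t=E_{12}-tE_{21}$ and
$$A(s,t)=A\,(I+sN_t/2)(I-sN_t/2)^{-1},$$
so that $A(s,0)=A(I+sE_{12})$. Fix $t>0$ and let $D=\operatorname{diag}(1,\sqrt t,1,\dots,1)$. The matrix $D^{-1}N_tD$ is skew-symmetric. Hence $A(s,t)=ADU(s)D^{-1}$, where $U(s)$ is orthogonal and rational in $s$, and
$$\mathcal R(A(s,t))=\mathcal R(ADU(s)).$$

Expand $Y\mapsto h_\nu(ADY)$ in Hermite polynomials on $\mathbb R^{p\times m}$, and let $h_{\nu,d}$ be its component of degree $d$. The maps $Z\mapsto U(s)\pi^\nu Z$ are orthogonal, so they preserve this decomposition. Condition (10) becomes
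$$\sum_\nu c_\nu h_{\nu,d}(U(s)\pi^\nu Z)\equiv0\qquad\text{for all }d.$$
These are linear equations in $c$ with coefficients rational in $s$. Therefore $\Pi(A(s,t))$ agrees with a rational function of $s$ outside a finite set.

The function $\Pi(A(s,t))$ is analytic near $(0,0)$. By Kronecker's criterion, a power series is rational if and only if the Hankel matrix of its coefficients has finite rank. Apply this to the series in $s$ of the entries of $\Pi(A(s,t))$. Some rank bound holds for uncountably many small $t>0$. The minors are analytic in $t$, so the same bound holds at $t=0$. Thus $\Pi(A(s,0))$ is rational near $s=0$.

Clearing denominators gives polynomial vectors $c(s)=\sum_{j=0}^Jc^{(j)}s^j$ that span $\mathcal R(A(s,0))$ for small $s$. By analyticity, each $c(s)$ belongs to $\mathcal R(A(s,0))$ for all real $s$.

*Step 2: each coefficient is itself a relation.* Let $Z_1,Z_2$ be the first two rows of $Z$. Let $T_\nu^s$ act on functions of $Z$ by the substitution
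$$Z_1\mapsto Z_1+s\,(\pi_1^\nu)^{-1}\pi_2^\nu Z_2.$$
These substitutions commute and preserve Lebesgue measure. With $g_\nu(Z)=h_\nu(A\pi^\nu Z)$, the left side of (10) at $A(s,0)$ is
$$W_c(s)=\sum_\nu c_\nu T_\nu^sg_\nu.$$

For $L>0$, define operators $B_k$ by
$$\prod_{\nu=1}^M(I-\xi T_\nu^{-L})=I+\sum_{k=1}^M\xi^kB_k.$$
The product vanishes when $\xi$ is replaced by any $T_\nu^L$. Consequently, for every constant vector $c$,
$$W_c(s)=-\sum_{k=1}^MB_kW_c(s+kL).\tag{11}$$

By (9), $|W_c(s)(Z)|\le C|s|^{1/4}(1+\|Z\|)^{1/4}$ for $|s|\ge1$. Since $W_{c(s)}(s)=0$ almost everywhere, the leading coefficient satisfies the better bound
$$|W_{c^{(J)}}(s)(Z)|\le C|s|^{-3/4}(1+\|Z\|)^{1/4}$$
for almost all $Z$. The right side of (11) has fewer than $2^M$ terms, and each substitution in it multiplies $1+\|Z\|$ by at most $O(L)$. For $c=c^{(J)}$ and fixed $s$, it is therefore $O(L^{-1/2})$ almost everywhere as $L\to\infty$ through the integers.

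Thus $c^{(J)}\in\mathcal R(A(s,0))$ for every $s$. Subtract $c^{(J)}s^J$ from $c(s)$ and repeat. Eventually $c(0)\in\mathcal R(A(s,0))$ for every $s$.

The vectors $c(0)$ span $\mathcal R(A)$. Hence $\mathcal R(A)\subset\mathcal R(A(s,0))$, with equality for small $s$ because the dimensions agree. The same argument applies to each $E_{kl}$ with $k\ne l$, and diagonal factors do not change $\mathcal R$. All derivatives of $\Pi$ therefore vanish on $\mathcal O$. *Q.E.D.*

We next pass from linear to nonlinear relations. Fix finitely many slowly growing kernels and an integer $n$. For a $p\times n$ array $\mathbf f$, let $\Gamma(A,\mathbf f)$ be the finite list of all numbers $\langle h;A,\tilde{\mathbf f}\rangle$. Here $h$ is one of the kernels, and each row of $\tilde{\mathbf f}$ is filled with entries from the same row of $\mathbf f$, repetitions being allowed.

**Lemma 4** *At a dense set of points $(A,\mathbf f)$ the following holds. For every direction $\dot A$ there is a direction $\dot{\mathbf f}$ with $d\Gamma(\dot A,\dot{\mathbf f})=0$.*

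**Proof** Let $\mathfrak p(A)$ be the ideal of real polynomials $P$ with $P(\Gamma(A,\mathbf f))=0$ for all $\mathbf f$. A monomial in the entries of $\Gamma$ is again of the form $\langle h;A,\tilde{\mathbf f}\rangle$. Its kernel is a product of the given kernels in disjoint sets of observations, and so is slowly growing.

Such a monomial is homogeneous in each $f_{li}$. Thus $P\in\mathfrak p(A)$ if and only if the full polarization of each multihomogeneous part of $P(\Gamma(A,\cdot))$ vanishes. Apart from the constant term, each polarization has the form
$$\sum_\nu c_\nu\langle h_\nu;A,\pi^\nu\mathbf g\rangle,$$
where $\mathbf g$ is an unrestricted array, and $c$ depends linearly on $P$ and not on $A$. By Lemma 3, for each $d$ the space of elements of $\mathfrak p(A)$ of degree at most $d$ is locally constant on a dense open set $\mathcal O_d$. By Baire's theorem, $\bigcap_d\mathcal O_d$ is dense.

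Fix $A$ in this intersection. Each $P\in\mathfrak p(A)$ remains a relation for all nearby mixing matrices. Hence, at every $\mathbf f$,
$$dP\big(d\Gamma(\dot A,0)\big)=0\qquad\text{for all }P\in\mathfrak p(A).\tag{12}$$

Restrict the polynomial map $\Gamma(A,\cdot)$ to a finite-dimensional subspace $V$ of arrays. Its ideal of relations is prime and decreases as $V$ grows. Chains of prime ideals in a polynomial ring have bounded length, so this ideal equals $\mathfrak p(A)$ for all sufficiently large $V$. We may take such a $V$ containing any prescribed array.

Outside a proper algebraic subset of $V$, the range of the differential of the restricted map equals the common kernel of the $dP$, $P\in\mathfrak p(A)$. Indeed, the first space lies in the second. By the Jacobian criterion in characteristic zero (Eisenbud, 1995, Chapter 16), both generically have dimension equal to the transcendence degree of the entries of the map. At these points, (12) gives the required $\dot{\mathbf f}$. *Q.E.D.*

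We can now prove the second main result.

**Theorem 2** *Let $\mathcal A$ be a nonempty open set of nonsingular $p\times p$ matrices, let $g_1,\dots,g_p$ be probability densities on $\mathbb R$, and let $\delta>0$. Consider the model of all $x=Az$ with $A\in\mathcal A$, where the components of $z$ are independent and have densities within $L^1$-distance $\delta$ of $g_1,\dots,g_p$.*

*Suppose that an explicit procedure uses only slowly growing kernels and stops after finitely many steps at every distribution in this model. Then there are a nonempty open set $\mathcal A_0\subset\mathcal A$ and, for each $A\in\mathcal A_0$, a source vector $z_A$ of this kind such that the procedure returns the same value for all $Az_A$.*

*In particular, the procedure cannot return, throughout the model, a positive definite $S$ for which $A^{-1}S(A^{-1})'$ is diagonal. Nor can it return a nonzero multiple of a row of $A^{-1}$.*

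**Proof** Let $\varphi$ be the univariate standard normal density. Approximate $(g_l/\varphi)^{1/2}$ in $L^2(\varphi)$ by a real trigonometric polynomial $\tau_l$. For small $\varepsilon>0$, the function $(\tau_l^2+\varepsilon)\varphi$ is close to $g_l$ in $L^1$, and all elements of $\mathcal B$ near it are positive on $\mathbb R$. Hence there is a nonempty open set $\Omega_0\subset\mathcal A\times\mathcal B^p$ whose points $(A,f)$ give distributions in the model after normalization. By rescaling, we may assume that $\Omega_0$ contains a point where $\prod_lf_l$ has mass one.

For a kernel $h$, write $Y_h(A,f)=\langle h;A,(f,\dots,f)\rangle$. For the constant kernel of order one, the condition $Y_1=1$ says that $\prod_lf_l$ is a probability density.

We construct decreasing open sets $\Omega_j$ and decreasing nonempty sets
$$\mathcal M_j=\{(A,f)\in\Omega_j:\ Y(A,f)=y\}.$$
At each stage, $Y$ lists $Y_1$ and some of the $Y_h$ used so far, and the first entry of $y$ is $1$. We require two properties:

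1. The partial derivative $\partial_fY$ is surjective throughout $\Omega_j$.
2. The first $j$ numbers received by the procedure are constant on $\mathcal M_j$.

For $j=0$, take $Y=Y_1$. Given $\mathcal M_j$, the procedure makes the same next decision at all its points. Suppose that it chooses a kernel $h$.

If $\partial_f(Y,Y_h)$ is surjective at some point of $\mathcal M_j$, append $Y_h$ to $Y$ and its value at that point to $y$. A small ball around the point serves as $\Omega_{j+1}$.

Otherwise, at every point of $\mathcal M_j$,
$$\partial_fY_h\text{ vanishes on the kernel of }\partial_fY.\tag{13}$$
We show that $Y_h$ is then locally constant on the Banach manifold $\mathcal M_j$.

Take $(A,f)\in\mathcal M_j$. Choose an array $\mathbf f$ with first column $f$, and with finitely many further columns on whose span $\partial_fY$ is surjective. For a real vector $w$, let $\mathbf fw$ be the corresponding linear combination of the columns. The map $w\mapsto Y(A,\mathbf fw)$ has a surjective derivative at $e_1$.

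Apply Lemma 4 to $h$ and the kernels in $Y$, and choose a point $(A^*,\mathbf f^*)$ of its dense set arbitrarily close to $(A,\mathbf f)$. By the implicit function theorem, there is a $w$ close to $e_1$ with $(A^*,\mathbf f^*w)\in\mathcal M_j$.

For this fixed $w$, the values of $Y$ and $Y_h$ at the combination are linear functions of $\Gamma$ with constant coefficients. So, for every $\dot A$, Lemma 4 gives a direction $(\dot A,\dot{\mathbf f}w)$ at $(A^*,\mathbf f^*w)$ along which both $dY$ and $dY_h$ vanish. Any other tangent vector to $\mathcal M_j$ with the same $\dot A$ differs from this one by a vector in the kernel of $\partial_fY$. By (13), $dY_h$ vanishes on the whole tangent space at this point.

Such points are dense in $\mathcal M_j$. By continuity, the restriction of $Y_h$ to $\mathcal M_j$ has zero differential, and so is locally constant. We keep $Y$ and take for $\Omega_{j+1}$ a small ball around a point of $\mathcal M_j$.

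In both cases, choose the ball to have radius at most $2^{-j}$ and closure inside $\Omega_j$. If the construction never ended, the centers would converge to a point lying in every $\mathcal M_j$, and the procedure would not stop at that distribution. Hence it stops on some $\mathcal M_j$, where its value is constant. Since $\partial_fY$ is surjective, the projection of $\mathcal M_j$ onto the matrices is an open set $\mathcal A_0$.

For the last assertions, fix a positive definite $S$ or a nonzero row vector. The matrices $A$ for which this value has the stated property lie in a proper algebraic set, which cannot contain $\mathcal A_0$. *Q.E.D.*

**Remark 2** *The theorem does not follow from counting unknowns. Finitely many polynomial kernels determine the unmixing matrix under the usual kurtosis conditions. If $A$ is known to be orthogonal, the bounded kernel $dd'/d'd$ of the spatial Kendall's tau does so when its eigenvalues are distinct. The obstruction lies in whitening with slowly growing kernels. It occurs even though all the sources in the proof have analytic densities and Gaussian tails.*

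### 3.3 Discussion

Nordhausen and Tyler (2015) showed by examples and simulations that several particular scatter matrices lack the independence property. The closest earlier characterization that we know of is by Virta (2016). It concerns one-step M-functionals started from the mean vector and the covariance matrix, among which essentially only the matrices of second and fourth moments remain. Theorem 1 allows an arbitrary finite regular system of equations. It gives a precise form to the conjecture of Nordhausen and Tyler, and identifies the influence functions of all the exceptions.

Regularity at the normal distribution is an essential part of Theorem 1, because there all orthogonal coordinate systems are source coordinates at once. The estimating functions of Amari and Cardoso (1997) use arbitrary nonlinearities in the estimated source coordinates, but they cannot determine those coordinates at the normal. A scatter matrix derived from quasi-likelihood equations, if it has the independence property, must be irregular there or have a weight of the form (8). Theorem 1 classifies influence functions. It does not describe the higher-order terms of a functional.

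Anderson et al. (2015) found whitening to be the difficult part of heavy-tailed ICA. Their algorithm needs no moments for orthogonal mixing, but more than one moment for general mixing. Theorem 2 shows that, for explicit procedures, a difference between the two cases is unavoidable. It concerns Fisher consistency and gives no lower bound on the size of the bias. It does not exclude limits of iterations or exact solutions of implicit equations, including quantiles.

Definition 3 is an exact, many-observation version of the statistical query model of Kearns (1998). The polarization of U-functionals goes back to Halmos (1946). Identity (11) is an operator form of the recurrence used in the power sum method of Turán (1984).

## 4 Two Examples

### 4.1 The Classical Robust Weights

Write $r$ for the squared Mahalanobis distance. Up to scale, the weights $\alpha$ of the familiar robust functionals at the normal distribution are as follows.

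| Functional | $\alpha(r)$ |
|---|---|
| Multivariate $t$ | $1/(\nu+r)$ |
| Tyler | $1/r$ |
| Huber | $\min(1,c/r)$ |
| Biweight S or MM | $\max(1-r/c,0)^2$ |
| MCD | $1\{r\le c\}$ |

An exponential polynomial is entire, and none of these weights extends to an entire function. By Corollary 1, no scatter matrix that is a regular Z-functional with one of these weights has the independence property. The defect cannot be repaired by finitely many further equations, such as skewness corrections, as long as the system stays regular and the weight is kept. The same holds for every nonzero weight with bounded support.

In contrast, the weight $\alpha(r)=(1+2\lambda)^{p/2+2}e^{-\lambda r}$ satisfies the conditions of the corollary for every $\lambda\ge0$.

### 4.2 An Explicit Scatter Matrix with Small Moments

Each step of the fixed-point iteration for Dümbgen's matrix uses the bounded kernel $dd'/d'S^{-1}d$. By Theorem 2, no finite number of steps from a fixed initial matrix whitens correctly throughout the model, whatever stopping rule or extrapolation is used. However, condition (9) cannot be relaxed to any single value of $\eta$.

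**Theorem 3** *For every $\eta>0$ there is a scatter matrix with the independence property that is the expectation of one matrix-valued kernel bounded in norm by $2\prod_i(1+\|x_i\|)^\eta$. It is defined for all $x$ that have a density and satisfy $\mathrm E\|x\|^\eta<\infty$.*

**Proof** Choose an integer $k\ge2/\eta$. From $2pk$ observations form $k$ blocks of $p$ independent differences $d_{j1},\dots,d_{jp}$. Put
$$W_j=\sum_{l=1}^pd_{jl}d_{jl}',\qquad h=\big(W_1^{-1}+\dots+W_k^{-1}\big)^{-1},\qquad S(x)=\mathrm Eh.$$
Here $h$ is the parallel sum of Anderson and Duffin (1969). We set $h=0$ on the null event that some $W_j$ is singular.

Since $h\le W_j$ in the positive semidefinite order for every $j$, its operator norm satisfies
$$\|h\|\le\prod_{j=1}^k(\operatorname{tr}W_j)^{1/k}\le2\prod_{i=1}^{2pk}(1+\|x_i\|)^{2/k}.$$
Thus $S(x)$ is finite and positive definite. It is affine equivariant because $h$ is.

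The independence property follows by the argument of Oja et al. (2006). Under independence, changing the sign of one coordinate preserves the law of the differences and changes the sign of the corresponding off-diagonal entries of $h$. Hence $S(x)$ is diagonal. *Q.E.D.*

Take this matrix as $S_1$, and take the spatial Kendall's tau of the whitened vector as $S_2$. By Theorem 2 and Remark 1 of Oja et al. (2006), the resulting explicit procedure recovers the independent components whenever the eigenvalues of $S_2$ are distinct. Under that condition, and for sources with densities, a moment of any prescribed positive order suffices for an explicit solution.
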